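\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\MOV}{\operatorname{MOV}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\WP}{\textsc{Winner Prediction}}

\title{A Characterization of the Voter Symmetries that Guarantee\\ Sampling-Based Winner Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix the number of possible ballots, and suppose that the margin of victory is a constant fraction of the $N$ voters. Under any anonymous rule, the winner can then be predicted from a number of votes independent of $N$. District-based rules are not anonymous, but district-based plurality has the same property. We determine exactly which weakenings of anonymity guarantee it for all rules.

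Let $G$ be a transitive group of permutations of the voters. Suppose that every monotone, neutral, $G$-invariant rule for two candidates can be predicted at margin $N/100$ from $q$ adaptively chosen votes. We prove that $G$ contains a hierarchy of interchangeable districts, whose number of tiers and width are bounded in terms of $q$ alone. Conversely, if $G$ contains such a hierarchy, one non-adaptive poll predicts the winner and additively estimates the margin under every $G$-invariant rule. For a fixed relative margin and a fixed number of ballots, its size is independent of $N$. For families of arbitrary groups, predictability at all fixed relative margins is equivalent to having such hierarchies outside an arbitrarily small fraction of the voters. The same condition characterizes the families of groups all of whose invariant properties are testable. The size of our poll is a tower of exponentials in the number of tiers, and we show that this is necessary in the worst case. The proof of the characterization uses two published consequences of the classification of finite simple groups.
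\end{abstract}

\section{Introduction}

Opinion polls are affordable because their size need not grow with the electorate. The usual explanation is anonymity. If the outcome depends only on how many voters cast each ballot, it suffices to estimate these frequencies, unless the election is close. This argument uses nothing about the rule except its symmetry.

Many electoral systems are not anonymous. In a district-based election, two voters from different districts can change the outcome by exchanging their ballots. Dey, Kar and Sanyal~\cite{DKS} showed that district-based plurality elections can still be predicted from a number of votes that depends only on the relative margin and the error probability. Their poll first draws districts and then draws voters inside them.

This raises the question of how much anonymity a pollster really needs. Districts are only one way of weakening it. Voters can be arranged in rows and columns, around a cycle, or at the leaves of a deep tree, and each arrangement supports rules under which all voters have the same role~\cite{BHJTY}. In general, each group of permutations of the voters gives its own weakening: the outcome must be unchanged when the ballots are permuted by an element of the group. We answer the question for all groups. Roughly speaking, symmetry guarantees predictability exactly when it comes from a bounded number of tiers of districts.

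\subsection{Our Contribution}

We consider the problem of~\cite{DKS} for an arbitrary rule. An algorithm knows the rule and may read the votes of any voters it chooses, adaptively. Its sample complexity is the largest number of votes that it reads.

\begin{definition}[$(\eps,\delta)$-\WP]
The input is an election with $N$ voters, held under a rule $f$, whose margin of victory is at least $\eps N$. The task is to output its outcome with probability at least $1-\delta$.
\end{definition}

\begin{definition}[Predictable family]
A family $\mathcal G$ of finite permutation groups is \emph{predictable} if for every $\eps>0$ and $\sigma\ge2$ there is a $q$ with the following property. For every $G\in\mathcal G$ and every $G$-invariant rule with $\sigma$ possible ballots, $(\eps,1/3)$-\WP{} can be solved with $q$ samples.
\end{definition}

Let $W$ be a permutation group on a set $U$. The wreath product $W\wr\Alt(k)$ acts on $k$ disjoint copies of $U$, which we call \emph{districts}. Its elements apply an arbitrary element of $W$ inside each district and then rearrange the districts by an even permutation.

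\begin{definition}[District hierarchy]
A \emph{$0$-tier hierarchy}, of any width, is the trivial group on one voter. For $d\ge1$, a \emph{$d$-tier hierarchy of width $b$} is a direct product of at most $b$ groups $W_i\wr\Alt(k_i)$ acting on disjoint sets of voters, where $k_i\ge1$ and each $W_i$ is a $(d-1)$-tier hierarchy of width $b$.
\end{definition}

The width bounds the number of \emph{kinds} of districts inside a unit. The number of districts of each kind is unrestricted. A group \emph{contains} a hierarchy if one of its subgroups is a hierarchy on the whole set of voters. Anonymity gives one tier, and interchangeable districts of equal size give two tiers, in both cases with width $1$.

Our main lower bounds use only \emph{admissible} rules. These are the monotone and neutral rules for two candidates that declare a tie only if the popular vote is exactly tied. Our results are as follows.

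\begin{enumerate}
\item If $G$ contains a $d$-tier hierarchy of width $b$, one non-adaptive poll solves $(\eps,\delta)$-\WP{} for every $G$-invariant rule. It uses $O(S\log\frac1\delta)$ samples, where $S$ depends only on $d,b,\sigma,\eps$ [Theorem~\ref{thm:upper}].

\item Our main result is the converse. Let $G$ be transitive, and suppose that $q$ samples solve $(\frac1{100},\frac13)$-\WP{} for each admissible $G$-invariant rule. Then $G$ contains a hierarchy with $2^{O(q)}$ tiers and width $2^{2^{O(q)}}$ [Theorem~\ref{thm:transitive}]. So for transitive groups, the ability to predict admissible rules at one margin implies the ability to predict all invariant rules at all fixed margins.

\item An arbitrary family of groups is predictable if and only if, for every $\eta>0$, each member contains a hierarchy after restriction to an invariant set of at least $(1-\eta)N$ voters, with the number of tiers and the width bounded in terms of $\eta$ [Theorem~\ref{thm:general}].

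\item If $G$ is primitive, so that it preserves no nontrivial division into districts, and $G$ does not contain the alternating group, then some admissible invariant rule needs $\Omega(N)$ samples at margin $N/16$ [Corollary~\ref{cor:primitive}].

\item Our bound $S$ is a tower of height $d$. For each large $d$, there is a $d$-tier hierarchy of constant width for which a tower of $d$ twos is necessary at margin $N/100$ [Theorem~\ref{thm:tower}]. Moreover, if $\eps\le1/100$ and a transitive group has $M$ two-candidate profiles that are pairwise $2\eps$-far up to symmetry, some invariant rule needs $\Omega(\log M)$ samples at margin $\eps N$ [Theorem~\ref{thm:entropy}].

\item A family is predictable if and only if the margins of all its invariant rules can be additively estimated from boundedly many votes, and if and only if all its invariant properties are testable [Theorem~\ref{thm:mov}].
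\end{enumerate}

These results describe what symmetry alone guarantees. A group outside our class has \emph{some} unpredictable rule, but a particular rule may be predictable for other reasons. District-based plurality with arbitrary populations is an example. We count samples and do not bound running time.

\subsection{Related Work}

Bhattacharyya and Dey~\cite{BD} studied winner prediction and margin estimation for anonymous rules. Dey, Kar and Sanyal~\cite{DKS} introduced the district-based problem and gave an $O(\eps^{-4}\log\frac1\eps\log\frac1\delta)$ bound for plurality. De, Kar and Sanyal~\cite{DeKS} recently obtained $\widetilde O(\eps^{-2}\log\frac m\delta\log\frac1\delta)$ for $m$ candidates, arbitrary populations and an unknown margin. For plurality these bounds are far better than our general one. In both papers the district winners determine the outcome. For districts of equal size, Theorem~\ref{thm:upper} covers any function of the multiset of district tallies, including systems with national thresholds or compensatory seats.

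Bartholdi, Hann-Caruthers, Josyula, Tamuz and Yariv~\cite{BHJTY} study rules with a transitive symmetry group, which they call equitable. They are concerned with the sizes of winning coalitions. Our Lemma~\ref{lem:rule} adds a margin to their construction of a neutral rule from an intersecting family.

The role of invariance in property testing was put forward by Kaufman and Sudan~\cite{KS}; see also~\cite{GK}. The closest characterization that we know is due to Blais and Yoshida~\cite{BY}. They show that the properties testable from a constant number of \emph{independent uniform} samples are essentially those determined by the densities on boundedly many parts. This corresponds to one tier. Their theorem concerns individual properties, while ours concerns whole symmetry classes and allows arbitrary adaptive queries. Babai and Chakraborty~\cite{BC} study testing the equivalence of two strings under a permutation group. Ben-David et al.~\cite{BCGKPW} ask which symmetry groups rule out large quantum speedups. Infinite analogues of our hierarchies appear in model theory~\cite{Bra}.

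Three of our lemmas adapt known ideas. Lemma~\ref{lem:error} uses the device from~\cite{DKS} of polling all districts in a thought experiment. Lemma~\ref{lem:small} follows the random construction of hard properties in~\cite{GGR}. Lemma~\ref{lem:chain} hides information at a random level of a tree, as in the lower bounds of~\cite{FGL}. The main work is to show that any transitive group which avoids three explicit obstacles contains a hierarchy.

\section{Preliminaries}

Let $V$ be a set of $N$ voters and $\Sigma$ a set of $\sigma\ge2$ ballots, for example the rankings of the candidates. A \emph{profile} is an element of $\Sigma^V$, and a \emph{rule} $f$ maps profiles to outcomes. The \emph{margin of victory} $\MOV_f(x)$ is the least number of votes of $x$ that must be changed to change the outcome. We set it to $N$ if $f$ is constant. Logarithms are to base $2$, and $0<\delta\le1/3$.

A group $G\le\Sym(V)$ acts on profiles by $(gx)(gv)=x(v)$. A rule is \emph{$G$-invariant} if $f(gx)=f(x)$ for all $g\in G$ and all $x$. The distance up to symmetry,
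\[
\Delta_G(x,y)=\min_{g\in G}\frac{|\{v: x(v)\ne (gy)(v)\}|}{N},
\]
satisfies the triangle inequality.

With two candidates A and B, we identify a profile with the set $x\subseteq V$ of supporters of A, and write $\bar x=V\setminus x$. We encode a win for A, a tie and a win for B by $1,0,-1$. A rule is \emph{admissible} if $f(x)\le f(y)$ whenever $x\subseteq y$, if $f(\bar x)=-f(x)$, and if $f(x)=0$ only when $|x|=N/2$.

For $U\subseteq V$, let $G^U$ be the group induced on $U$ by the elements of $G$ that map $U$ to itself. A partition $P$ of $V$ is \emph{invariant} if $G$ permutes its parts, and then $G^P$ is the induced group on the set of parts. The parts of invariant partitions of a transitive group are called \emph{blocks}. A transitive group is \emph{primitive} if its only blocks are the singletons and $V$. We regard $\Alt(U)$ as acting on $V$ by fixing all points outside $U$.

We use the following standard facts; see~\cite{DM}.
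\begin{itemize}
\item[(F1)] The orbits of a normal subgroup form an invariant partition. A minimal normal subgroup of $G$ is a direct power $T^s$ of a simple group. If $T$ is non-abelian, the normal subgroups of $T^s$ are the products of its factors, $G$ permutes the factors transitively by conjugation, and $|\Aut(T^s)|=s!\,|\Aut T|^s$.
\item[(F2)] A transitive subgroup of $\Sym(n)$ has a centralizer of order at most $n$. If it is abelian, it has order $n$. For $n\ge4$, the centralizer of $\Alt(n)$ is trivial.
\item[(F3)] A primitive group containing a $3$-cycle contains the alternating group \cite[Theorem 3.3A]{DM}.
\item[(F4)] For $r\ge10$, every proper subgroup of $\Alt(r)$ of index less than $\binom r2$ is the stabilizer of a point \cite[Theorem 5.2A]{DM}.
\end{itemize}

The next two results depend on the classification of finite simple groups.

\begin{theorem}[{\cite[Corollary 1.1]{Mar}}]\label{thm:maroti}
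A primitive subgroup of $\Sym(n)$ that does not contain $\Alt(n)$ has order less than $50\,n^{\sqrt n}$.
\end{theorem}

\begin{theorem}[\cite{AG}]\label{thm:twogen}
Every finite simple group $T$ is generated by two elements. In particular, $|\Aut T|\le|T|^2$.
\end{theorem}

We also need two concentration bounds.

\begin{theorem}[Chernoff and McDiarmid bounds; see \cite{McD}]\label{thm:conc}
\leavevmode
\begin{enumerate}
\item If $X$ is binomial with mean $\mu$ and $0<\theta\le1$, then $\Pr(|X-\mu|\ge\theta\mu)\le2e^{-\theta^2\mu/3}$.
\item Let $X$ be a function of independent variables, and suppose that changing the $i$th variable changes $X$ by at most $c_i$. For $\lambda>0$, each of the events $X\ge\mathbb EX+\lambda$ and $X\le\mathbb EX-\lambda$ has probability at most $\exp(-2\lambda^2/\sum_ic_i^2)$.
\end{enumerate}
\end{theorem}

\section{Winner Prediction for District Hierarchies}

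Our algorithm uses multi-stage sampling to build a synthetic profile that is close to the real one up to symmetry. The rule is only applied afterwards. Fix a width $b$ and an accuracy $\theta\in(0,1]$, and define
\[
s_0=1,\qquad \ell_d=\lceil4\sigma^{s_{d-1}}/\theta^2\rceil,\qquad s_d=b\,\ell_d\,s_{d-1}.
\]

\begin{algorithm}[H]
\caption{Polling a $d$-tier hierarchy $W$ of width $b$}\label{alg:poll}
\begin{algorithmic}[1]
\State If $d=0$, read the single vote and return it.
\For{each factor $W'\wr\Alt(k)$ of $W$}
\State If $k\le\ell_d$, poll every district recursively and fill it with its result.
\State Otherwise, draw $\ell_d$ districts uniformly with replacement and poll them recursively, reusing the result if a district is drawn again. Let $\hat\pi$ be the empirical distribution of the $\ell_d$ results. Fill the $k$ districts, in a way that depends only on $\hat\pi$, so that each profile $y$ is used $\lfloor k\hat\pi(y)\rfloor$ or $\lceil k\hat\pi(y)\rceil$ times.
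\EndFor
\State Return the resulting profile $\hat x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg:poll} is non-adaptive and reads at most $s_d$ votes. For a given $W$, it has at most $\sigma^{s_d}$ possible outputs.
\end{lemma}
\begin{proof}
The choice of voters never depends on the votes. The output is determined by a list of at most $b\ell_d$ recursive results. By induction, each costs at most $s_{d-1}$ samples and takes at most $\sigma^{s_{d-1}}$ values.
\end{proof}

\begin{lemma}\label{lem:error}
For every profile $x$, we have $\mathbb E\,\Delta_W(x,\hat x)\le d\theta$.
\end{lemma}
\begin{proof}
We use induction on $d$; the case $d=0$ is clear. The distance for a direct product is a weighted average of the distances for its factors. So assume that $W=W'\wr\Alt(k)$.

Imagine that all $k$ districts are polled, with results $y=(y_1,\dots,y_k)$, and that the algorithm looks only at the results it needs. By induction, $\mathbb E\,\Delta_W(x,y)\le(d-1)\theta$. If $k\le\ell_d$, then $\hat x=y$ and we are done.

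Otherwise, condition on $y$ and let $\pi$ be the empirical distribution of $y_1,\dots,y_k$. By Lemma~\ref{lem:count}, its support has size at most $n=\sigma^{s_{d-1}}$. Hence
\[
\mathbb E\,d_{\rm TV}(\pi,\hat\pi)\le\frac12\sum_z\sqrt{\pi(z)/\ell_d}\le\frac12\sqrt{n/\ell_d}\le\theta/4 .
\]
Rounding changes $\hat\pi$ by at most $n/k$ in total variation. So some permutation of the districts makes $\hat x$ agree with $y$ in all but $k\,d_{\rm TV}(\pi,\hat\pi)+n$ districts. Making this permutation even spoils at most two more. Since $(n+2)/k\le2n/\ell_d\le\theta/2$, we get $\mathbb E\,\Delta_W(y,\hat x)\le\theta$. The triangle inequality completes the proof.
\end{proof}

The two lemmas give our upper bound.

\begin{theorem}\label{thm:upper}
For all $d,b\ge1$, $\sigma\ge2$ and $\eps\in(0,1]$ there is an $S$ with the following property. Let $U$ be a $G$-invariant set of at least $(1-\eps/2)N$ voters such that $G^U$ contains a $d$-tier hierarchy of width $b$. Then $S$ non-adaptive samples from $x$ yield a profile $\hat x$ with
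\[
\Pr\big(\Delta_G(x,\hat x)<\eps\big)\ge3/4 .
\]
Consequently, $O(S\log\frac1\delta)$ non-adaptive samples solve $(\eps,\delta)$-\WP{} for every $G$-invariant rule. One can take $S$ to be an exponential tower of $d$ copies of $K=640\,b\sigma d^2/\eps^2$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:poll} on $U$ with $\theta=\eps/(8d)$, and fill in the other votes arbitrarily. By Lemma~\ref{lem:error} and Markov's inequality, the distance on $U$ is less than $\eps/2$ with probability at least $3/4$. Every element of the hierarchy is the restriction of an element of $G$, so in that case $\Delta_G(x,\hat x)<\eps$.

If also $\MOV_f(x)\ge\eps N$, then $f(\hat x)=f(x)$. We repeat $O(\log\frac1\delta)$ times and return the most frequent outcome. The bound on $S$ follows from $s_{j+1}\le5b\theta^{-2}\sigma^{s_j}s_j\le K^{s_j}$.
\end{proof}

\section{Lower Bounds}

\subsection{Obstructions}

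We now consider two candidates. We look for a random coalition that has a large intersection with every symmetric copy of every other coalition in its support, but is hard to distinguish from its complement.

\begin{definition}
For $c>0$, a \emph{$(q,c)$-obstruction} for $G\le\Sym(V)$ is a distribution $\mu$ on subsets of $V$ such that:
\begin{itemize}
\item[(O1)] $|x\cap gy|\ge cN$ for all $x,y$ in the support of $\mu$ and all $g\in G$;
\item[(O2)] for $x\sim\mu$ and every decision tree of depth at most $q$, the probabilities that the tree accepts $x$ and that it accepts $\bar x$ differ by at most $1/4$.
\end{itemize}
\end{definition}

An obstruction remains one if we decrease $q$ or $c$, or replace $G$ by a subgroup.

\begin{lemma}\label{lem:rule}
If $G$ has a $(q,c)$-obstruction, then for some admissible $G$-invariant rule, $(\eps,1/3)$-\WP{} needs more than $q$ samples for every $\eps\le c/2$.
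\end{lemma}
\begin{proof}
Let $\mathcal A$ consist of the sets $gx$ with $g\in G$ and $x$ in the support of $\mu$. Put $f(z)=1$ if $|a\setminus z|<cN/2$ for some $a\in\mathcal A$. Put $f(z)=-1$ if $|a'\cap z|<cN/2$ for some $a'\in\mathcal A$. These cases are disjoint by (O1), since $a\cap a'\subseteq(a\setminus z)\cup(a'\cap z)$. On all other profiles, let $f(z)$ be the sign of $|z|-N/2$.

The first case is closed upwards, the second is closed downwards, and complementation exchanges them. So $f$ is admissible, and it is clearly $G$-invariant.

For $x$ in the support of $\mu$, A wins on $x$ and B wins on $\bar x$, both with margin at least $cN/2$. A correct algorithm therefore distinguishes $x$ from $\bar x$ with advantage at least $1/3$. An algorithm using $q$ samples is a distribution on decision trees of depth at most $q$, so this contradicts (O2).
\end{proof}

We will transfer obstructions by maps $x\mapsto x^*$ in which each vote of $x^*$ is a copy, or the negation, of one fixed vote of $x$. Such a map commutes with complementation, and a query to $x^*$ is answered by one query to $x$. It therefore preserves (O2), and only (O1) has to be checked.

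\begin{lemma}\label{lem:inherit}
\leavevmode
\begin{enumerate}
\item Let $G$ be transitive, let $P$ be an invariant partition, and let $B\in P$. If $G^P$ or $G^B$ has a $(q,c)$-obstruction, then so does $G$.
\item Let $G$ be arbitrary and let $U$ be an invariant set. If $G^U$ has a $(q,c)$-obstruction, then $G$ has a $(q,c|U|/N)$-obstruction.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For $G^P$, replace a set of parts by its union. All parts have the same size, so (O1) is preserved.

For $G^B$, choose $t_D\in G$ with $t_DB=D$ for each $D\in P$, and put $x^*=\bigcup_Dt_Dx$. If $gD=D'$, then $h=t_{D'}^{-1}gt_D$ maps $B$ to itself, and
\[
|x^*\cap gy^*\cap D'|=|x\cap hy|\ge c|B|.
\]
Summing over $D'$ gives (O1).

(2) Draw a subset of $U$ from the obstruction, and add all of $V\setminus U$ to it with probability $1/2$, independently. Then (O1) is clear. The votes outside $U$ have the same distribution after complementation, so (O2) follows by averaging over their two possible values.
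\end{proof}

\subsection{Small groups, grids and long chains}

We identify three sources of obstructions.

\begin{lemma}[Small groups]\label{lem:small}
For all sufficiently large $n$, every $H\le\Sym(n)$ with $|H|\le2^{n/1000}$ has an $(\lfloor n/1000\rfloor,1/8)$-obstruction.
\end{lemma}
\begin{proof}
Let $q=\lfloor n/1000\rfloor$ and $m=\lceil2^{n/400}\rceil$. Choose independent uniform subsets $x_1,\dots,x_m$ of $[n]$, and let $\mu$ be uniform on this list.

For any $i,j$, possibly equal, and any $h\in H$, the variable $|x_i\cap hx_j|$ has mean at least $n/4$. As a function of the independent membership bits, it satisfies Theorem~\ref{thm:conc}(2) with $\sum c_i^2\le4n$. So it is below $n/8$ with probability at most $e^{-n/128}$. Since $m^2|H|e^{-n/128}=o(1)$, (O1) holds with probability $1-o(1)$.

Fix $q$ voters and a pattern of votes on them. The number of $x_i$ with this pattern is binomial with mean $m2^{-q}\ge2^{n/1000}$. It is within a factor $1\pm\frac18$ of its mean, except with probability at most $2\exp(-2^{n/1000}/192)$. There are at most $3^n$ choices of voters and pattern, so with probability $1-o(1)$ this holds for all of them.

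In that case, take any decision tree of depth at most $q$ and pad it so that each path reads exactly $q$ distinct votes. Its acceptance probabilities on $x\sim\mu$ and on $\bar x$ are both within $1/8$ of its acceptance probability on a uniform set. This gives (O2).
\end{proof}

Together with Theorem~\ref{thm:maroti} and Lemma~\ref{lem:rule}, this settles the primitive case.

\begin{corollary}\label{cor:primitive}
Let $N$ be sufficiently large, and let $G$ be a primitive group that does not contain $\Alt(V)$. For some admissible $G$-invariant rule, $(\frac1{16},\frac13)$-\WP{} needs more than $\lfloor N/1000\rfloor$ samples.
\end{corollary}

The next group need not be small, because one side of the grid can be much longer than the other.

\begin{lemma}[Grids]\label{lem:grid}
Let $m$ be sufficiently large and let $r,w\ge100m$. The group $\Sym(r)\times\Sym(w)$ acting on $[r]\times[w]$ has an $(\lfloor m^2/1000\rfloor,1/16)$-obstruction.
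\end{lemma}
\begin{proof}
The group $H=\Sym(m)\times\Sym(m)$ acting on $[m]^2$ has order at most $2^{m^2/1000}$. Take an obstruction for it from Lemma~\ref{lem:small}. Fix maps $\alpha:[r]\to[m]$ and $\beta:[w]\to[m]$ whose fibers are as equal as possible, and put
\[
x^*=\{(i,j):(\alpha(i),\beta(j))\in x\}.
\]

Let $g=(\pi,\rho)$. Choose $i\in[r]$ and $j\in[w]$ independently and uniformly, and set
\[
(u,u')=(\alpha(i),\alpha(\pi^{-1}i)),\qquad(v,v')=(\beta(j),\beta(\rho^{-1}j)).
\]
Then $|x^*\cap gy^*|/(rw)$ is the probability that $(u,v)\in x$ and $(u',v')\in y$.

Each of the four variables is within $1/100$ of uniform in total variation. Using independent extra randomness, we can make each exactly uniform while changing it with probability at most $1/100$. The two pairs remain independent of each other. By the Birkhoff--von Neumann theorem, a pair with uniform marginals is a mixture of pairs $(z,\tau z)$, with $z$ uniform and $\tau\in\Sym(m)$. So the modified probability is an average of numbers $|x\cap hy|/m^2$ with $h\in H$, and is at least $1/8$. The original probability is at least $1/8-4/100>1/16$.
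\end{proof}

\begin{lemma}[Long chains]\label{lem:chain}
Let $L=2^{q+4}+10$. Suppose that a transitive group $G$ has invariant partitions $P_0,\dots,P_L$, each strictly coarser than the previous one. Then $G$ has a $(q,1/40)$-obstruction.
\end{lemma}
\begin{proof}
Let $J=2^{q+3}$. For $0\le j\le J$, call the parts of $P_{2j}$ the \emph{$j$-blocks}. There are at least $2^{10}$ of them. For $j\ge1$, each consists of the same number $b_j\ge4$ of $(j-1)$-blocks. Put
\[
\rho_j=\frac{\lceil b_j/4\rceil}{b_j}\in\Big[\frac14,\frac25\Big],\qquad
\lambda_j=\frac{1/2-\rho_j}{1-\rho_j}\in\Big[\frac16,\frac13\Big].
\]

Choose $j\in[J]$ uniformly, and build $x$ by treating the $j$-blocks independently. With probability $\lambda_j$, include the whole block. Otherwise, include a uniformly random set of $\lceil b_j/4\rceil$ of its $(j-1)$-blocks. Each voter is included with probability $1/2$.

Call the result \emph{good} if at least a tenth of the $j$-blocks are included whole. By Theorem~\ref{thm:conc}(2), this fails with probability at most $\exp(-2^{11}/15^2)<e^{-9}$. Let $\mu$ be the distribution of $x$ conditioned on a good result.

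To check (O1), note that a good set of level $j$ has two properties, both preserved by $G$. It contains a tenth of the $j$-blocks, and it has density at least $1/4$ in every $j$-block. Take two sets with these properties, of levels $j\le j'$. The second contains a union of $j$-blocks of total size at least $N/10$, and the first contains at least a quarter of that union.

To check (O2), fix a tree of depth at most $q$. At a node that queries $v$, mark the least $j$, if there is one, for which $v$ shares a $j$-block with a voter queried earlier on the path. Fewer than $2^q$ levels are marked in the whole tree.

Consider the unconditioned distribution at an unmarked level $j$. Every query either lies in the $(j-1)$-block of an earlier query, or lies in a $j$-block that has not been visited. In the first case its answer repeats the earlier one. In the second it is a fresh fair coin. The same description holds for $\bar x$, so the two acceptance probabilities are equal. The advantage under $\mu$ is therefore at most $2^q/J+2e^{-9}<1/4$.
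\end{proof}

\section{The Characterization}

We show that a group which avoids these obstructions contains a hierarchy. The argument has two parts.
\begin{enumerate}
\item The voters can be grouped into invariant parts, each of which is either of bounded size or can be rearranged without moving anyone else. We repeat this on the parts, and Lemma~\ref{lem:chain} bounds the number of repetitions.
\item A hierarchy on the parts can be lifted to a hierarchy on the voters. The difficulty is that a symmetry which moves a few parts may also rearrange the inside of all the others.
\end{enumerate}

\subsection{Finding one tier}

We take the parts from a minimal normal subgroup. The following lemma describes its large orbits.

\begin{lemma}\label{lem:giant}
Let $n$ be sufficiently large, and let $H\le\Sym(n)$ have order greater than $2^{n/1000}$. If $M$ is a transitive normal subgroup of $H$ and a direct power of a simple group, then $M=\Alt(n)$.
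\end{lemma}
\begin{proof}
The action of $H$ on $M$ by conjugation and (F2) give $|H|\le n\,|\Aut M|$. If $M$ is abelian, it has order $n$ and is generated by at most $\log n$ elements. Then $|H|\le n^{1+\log n}$, a contradiction. So $M=T_1\times\dots\times T_s$, with all factors isomorphic to a non-abelian simple group $T$.

We claim that $s\le2\log n$. Take a minimal set of factors whose product is transitive, and multiply them in one at a time. Each partial product is normal in $M$, so its orbits have equal size. Each new factor enlarges the orbits, since otherwise it could be omitted from the set. It therefore at least doubles their size, and the set has at most $\log n$ members. The product of the remaining factors centralizes a transitive group, so it has order at most $n$. Hence there are at most $\log n$ of those as well.

By (F1) and Theorem~\ref{thm:twogen}, $2^{n/1000}<n\,s!\,|T|^{2s}$. For large $n$, this forces $\log|T|\ge n^{0.9}$. Let $r\le n$ be the least index of a proper subgroup of $T$. The action of $T$ on the cosets of such a subgroup is faithful and primitive. Theorem~\ref{thm:maroti} now shows that $T\cong\Alt(r)$. Since $r\log r\ge n^{0.9}$, for large $n$ we have $r\ge10$ and $n<\binom r2$.

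The orbits of $T_1$ all have the same size, which is greater than $1$. By (F4), this size is $r$, and $T_1$ induces the alternating group on each orbit. Suppose that $s\ge2$. Then $T_2$ permutes these $n/r<r$ orbits, so by the choice of $r$ it fixes each of them. Inside each orbit it centralizes the alternating group, so it acts trivially by (F2). This is impossible. Hence $s=1$ and $n=r$.
\end{proof}

Fix an absolute integer constant $C\ge10$ so large that the following hold for every $q\ge1$, with $R=Cq$. Lemma~\ref{lem:giant} applies whenever $n>R$. Lemma~\ref{lem:small} gives a $(q,1/8)$-obstruction whenever $n>R$. Lemma~\ref{lem:grid} gives a $(q,1/16)$-obstruction whenever $r,w>R$.

Call a permutation group $G$ \emph{$q$-free} if there is no orbit $\Omega$ for which $G^\Omega$ has a $(q,1/40)$-obstruction.

\begin{lemma}\label{lem:tier}
Let $G$ be a nontrivial $q$-free permutation group with at most $t$ orbits. Then $G$ has an invariant partition, not consisting only of singletons, in which every part $B$ satisfies $|B|\le tR$ or $\Alt(B)\le G$.
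\end{lemma}
\begin{proof}
We specify some parts, and all other points will be singletons. Let $M$ be a minimal normal subgroup of $G$. If $M$ has an orbit of size between $2$ and $R$, take the images of this orbit under $G$ as the parts.

Otherwise, let $O$ be any nontrivial orbit of $M$, so that $|O|>R$. It is a block for the action of $G$ on one of its orbits. By Lemma~\ref{lem:inherit}(1), $G^O$ has no $(q,1/40)$-obstruction. Lemma~\ref{lem:small} therefore gives $|G^O|>2^{|O|/1000}$. The group $M^O$ is a quotient of $M$, hence a direct power of the same simple group. It is transitive and normal in $G^O$. So $M^O=\Alt(O)$ by Lemma~\ref{lem:giant}.

It follows that $M=T_1\times\dots\times T_s$ with $T_i\cong\Alt(r)$ for some $r>R$. All nontrivial orbits of $M$ have size $r$, and by (F1) each is moved by exactly one factor. Let $S_i$ be the set of points moved by $T_i$. These sets are disjoint, and $G$ permutes them transitively. Each is a union of the same number $w$ of orbits of $M$, which we call \emph{columns}.

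Say that two points of $S_i$ lie in the same \emph{row} if they have the same stabilizer in $T_i$. By (F4), a subgroup of index $r$ in $T_i$ is the stabilizer of exactly one point in each column of $S_i$. Thus $S_i$ is an $r\times w$ grid. Since $G$ permutes the factors by conjugation, it maps rows to rows and columns to columns.

If $w=1$, then $\Alt(S_i)=T_i\le G$, and we take the sets $S_i$ as the parts.

If $w>1$, we take the rows as the parts. It remains to show that $w\le tR$. Let $\Omega$ be an orbit of $G$ that meets $S_1$. Then $\Omega\cap S_1$ is a union of some number $w'$ of columns, and it is a block of $G^\Omega$. Its stabilizer permutes its rows and its columns, and so induces a subgroup of $\Sym(r)\times\Sym(w')$. If $w'>R$, Lemmas~\ref{lem:grid} and~\ref{lem:inherit}(1) contradict $q$-freeness. Summing over the orbits $\Omega$ gives $w\le tR$.
\end{proof}

\subsection{Lifting a hierarchy}

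In this subsection, $c\ge2$ is an integer and $p>c$ is a prime. Let $G$ have an invariant partition $P$ in which every part $B$ satisfies $|B|\le c$ or $\Alt(B)\le G$. We first show that elements of order $p$ can be lifted without disturbing the parts that they fix.

\begin{lemma}\label{lem:plift}
Every $\gamma\in G^P$ of order $p$ is induced by some $g\in G$ of order $p$ that acts as the identity on each part fixed by $\gamma$.
\end{lemma}
\begin{proof}
Let $g_0\in G$ induce $\gamma$. Choose a positive multiple $e$ of $c!$ with $e\equiv1\pmod p$. Then $g_1=g_0^e$ also induces $\gamma$.

From each cycle of $\gamma$, of length $\ell\in\{1,p\}$, choose one part $B$. The restriction of $g_1^\ell$ to $B$ is the $e$th power of a permutation of $B$. It is therefore the identity if $|B|\le c$, and it is even in any case. So its inverse $a_B$, extended by the identity outside $B$, belongs to $G$.

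Put $g=g_1\prod_Ba_B$, where the product is over the chosen parts. Then $g$ induces $\gamma$, and $g^\ell$ is the identity on each chosen $B$. Since $g^\ell$ commutes with $g$, it is the identity on all parts in the cycle of $B$.
\end{proof}

\begin{lemma}\label{lem:lift}
If $G^P$ contains a $d$-tier hierarchy of width $b$, then $G$ contains a $(d+1)$-tier hierarchy of width $2pb$.
\end{lemma}
\begin{proof}
Say that a group has a hierarchy \emph{supported on} a set if some subgroup acts as that hierarchy on the set and fixes all other points. We prove the following statement by induction on $d$. If $G^P$ has a $d$-tier hierarchy of width $b$ supported on $Q\subseteq P$, then $G$ has a $(d+1)$-tier hierarchy of width $2pb$ supported on $\bigcup Q$. The lemma is the case $Q=P$.

If $d=0$, then $Q=\{B\}$. We take the trivial group on $B$ if $|B|\le c$, and $\Alt(B)$ otherwise. Both are $1$-tier hierarchies of width $2pb$.

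Let $d\ge1$, and consider one factor $W'\wr\Alt(k)$ of the given hierarchy. Let $U_j$ be the union of the parts in its $j$th district. By induction, $G$ has a $d$-tier hierarchy $W_j$ of width $2pb$ supported on $U_j$. If $k<2p-1$, we use the $k$ groups $W_j=W_j\wr\Alt(1)$ as factors of the new hierarchy.

Otherwise, let $k'\le k$ be the largest integer congruent to $1$ modulo $p-1$. Split $\{2,\dots,k'\}$ into sets $I$ of size $p-1$. There are at least two of them. For each $I$, choose a $p$-cycle $\gamma_I$ on $\{1\}\cup I$. It is even, so it defines an element of $G^P$ of order $p$ that permutes these $p$ districts and fixes all other parts. Lift it to $g_I\in G$ by Lemma~\ref{lem:plift}.

For $j\in I$, identify $U_j$ with $U_1$ through the power of $g_I$ that maps $U_1$ to $U_j$. The sets $I$ are disjoint, so this consistently identifies $U_1\cup\dots\cup U_{k'}$ with $[k']\times U_1$. In these coordinates,
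\[
g_I(j,u)=(\gamma_I(j),u),
\]
and $g_I$ fixes all points outside $[k']\times U_1$.

We claim that the cycles $\gamma_I$ generate $\Alt(k')$. They generate a transitive group of even permutations. The commutator of two of them is a $3$-cycle, since their supports share exactly one point. Suppose that a block contains $1$ and a point of some $I$. Every other cycle $\gamma_{I'}$ fixes the latter point, so it preserves the block, and the block contains $I'$. Reversing the roles of $I$ and $I'$ shows that the block also contains $I$. Hence the group is primitive, and the claim follows from (F3).

Thus $W_1$ and the elements $g_I$ generate $W_1\wr\Alt(k')$, supported on $U_1\cup\dots\cup U_{k'}$. We use this factor together with the fewer than $p-1$ groups $W_j$ with $j>k'$.

Each original factor has been replaced by at most $2p$ factors. All the new factors have disjoint supports, so they generate their direct product inside $G$.
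\end{proof}

\subsection{When all voters have the same role}

We now iterate the two steps. We allow several orbits, for use in the next subsection.

\begin{lemma}\label{lem:structure}
Let $q\ge1$ and $L=2^{q+4}+10$. A $q$-free group $G$ with at most $t$ orbits contains a hierarchy with at most $tL$ tiers and width $(4tR)^{tL}$.
\end{lemma}
\begin{proof}
For any invariant partition $P$, the group $G^P$ has at most $t$ orbits, and it is $q$-free. To see the latter, take an orbit of $G$ on $P$ and an orbit $\Omega$ on $V$ that meets one of its parts. The parts in that orbit cut $\Omega$ into an invariant partition, on which $G$ acts in the same way. Lemma~\ref{lem:inherit}(1) then applies.

Let $P_0$ be the partition into singletons. While $G^{P_j}$ is nontrivial, apply Lemma~\ref{lem:tier} to it and merge parts of $P_j$ accordingly to obtain $P_{j+1}$. Let $P_D$ be the last partition.

Each step merges some two parts of $P_j$. If they lie in different orbits of $G^{P_j}$, the number of orbits decreases. This happens at most $t-1$ times. If they lie in the same orbit, they both meet some orbit $\Omega$ on $V$, and the partition induced on $\Omega$ becomes strictly coarser. By Lemma~\ref{lem:chain}, this happens at most $L-1$ times for each $\Omega$. Hence $D\le tL-1$.

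The group $G^{P_D}$ is trivial on at most $t$ points, so it is a $1$-tier hierarchy of width $t$. By Bertrand's postulate, there is a prime $p$ with $tR<p\le2tR$. Apply Lemma~\ref{lem:lift} with $c=tR$ to $G^{P_{D-1}},\dots,G^{P_0}$ in turn. We obtain a hierarchy in $G$ with $D+1$ tiers and width $t(2p)^D\le(4tR)^{tL}$.
\end{proof}

\begin{theorem}\label{thm:transitive}
Let $G$ be transitive and let $q\ge1$. Suppose that, for each admissible $G$-invariant rule, $(\frac1{100},\frac13)$-\WP{} can be solved with $q$ samples. Then $G$ contains a hierarchy with at most $L=2^{q+4}+10$ tiers and width $(4Cq)^L$.

Consequently, a family of transitive groups is predictable if and only if its members contain hierarchies with a uniformly bounded number of tiers and uniformly bounded width.
\end{theorem}
\begin{proof}
Since $1/100\le1/80$, Lemma~\ref{lem:rule} shows that $G$ is $q$-free. Apply Lemma~\ref{lem:structure} with $t=1$. The remaining direction of the equivalence is Theorem~\ref{thm:upper}.
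\end{proof}

\subsection{Generalization}

For an intransitive group, the action on a vanishing fraction of the voters cannot affect predictability. We show that no other exception is needed.

\begin{theorem}\label{thm:general}
The following are equivalent for any family $\mathcal G$ of finite permutation groups.
\begin{enumerate}
\item $\mathcal G$ is predictable.
\item For every $\eps>0$ there is a $q(\eps)\ge1$ such that $q(\eps)$ samples solve $(\eps,1/3)$-\WP{} for each admissible rule that is invariant under a member of $\mathcal G$.
\item For every $\eta\in(0,1)$ there are $d$ and $b$ such that each $G\in\mathcal G$, acting on $N$ voters, has an invariant set $U$ with $|U|\ge(1-\eta)N$ for which $G^U$ contains a $d$-tier hierarchy of width $b$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (1) implies (2), and Theorem~\ref{thm:upper} shows that (3) implies (1). Assume (2), and fix $\eta$ and $G\in\mathcal G$. Put
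\[
q=q(\eta/32),\qquad m=Cq+1,\qquad\beta=\eta/(2m).
\]

We claim that the orbits of size at most $\beta N$ cover fewer than $\eta N$ voters. If not, we can greedily combine them into $m$ disjoint invariant sets, each of size between $\beta N$ and $2\beta N$. By Lemma~\ref{lem:small}, the trivial group on $[m]$ has a $(q,1/8)$-obstruction. Replace each point of $[m]$ by one of the $m$ sets. The resulting coalitions are fixed by $G$, and any two share at least $m\beta N/8=\eta N/16$ voters. By Lemma~\ref{lem:inherit}(2), $G$ has a $(q,\eta/16)$-obstruction. By Lemma~\ref{lem:rule}, this contradicts the choice of $q$.

Let $U$ be the union of the remaining orbits. There are at most $1/\beta$ of them. Put $q'=q(\beta/80)$. If the action on one of these orbits had a $(q',1/40)$-obstruction, then $G$ would have a $(q',\beta/40)$-obstruction, contradicting the choice of $q'$. So $G^U$ is $q'$-free.

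Lemma~\ref{lem:structure} now gives a hierarchy in $G^U$ whose parameters are bounded independently of $G$. Extra tiers can be added by taking wreath products with $\Alt(1)$.
\end{proof}

\section{Optimality}

\subsection{Dependence on the number of tiers}

We show that the tower in Theorem~\ref{thm:upper} cannot be avoided. Let $\tow(1)=2$ and $\tow(j+1)=2^{\tow(j)}$.

\begin{theorem}\label{thm:tower}
For every sufficiently large $d$, there are a $d$-tier hierarchy $W$ of width $512$ and an admissible $W$-invariant rule for which $(\frac1{100},\frac13)$-\WP{} needs more than $\tow(d)$ samples.
\end{theorem}
\begin{proof}
Let $H$ act on $n$ voters. Call sets $x_1,\dots,x_m$ \emph{$c$-separated} for $H$ if $|y\cap hy'|\ge cn$ for all $h\in H$, $y\in\{x_i,\bar x_i\}$ and $y'\in\{x_j,\bar x_j\}$, except when $i=j$ and $y'=\bar y$.

Put $k_1=16$ and $k_{j+1}=k_j^{\sqrt{k_j}/2}$. These numbers are powers of $4$, and $\sqrt{k_{j+1}}\ge2^{\sqrt{k_j}}$. Hence $\sqrt{k_j}\ge\tow(j+1)\ge4^j$. We construct a $j$-tier hierarchy $W_j$ with $k_j^2$ sets that are $c_j$-separated.

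Let $W_1$ be the trivial group on $\mathbb F_2^9$, and take $256$ distinct linear hyperplanes. They are $\frac14$-separated, so we put $c_1=\frac14$.

Given $W_j$, let $F$ be the field with $k_j$ elements, and index the separated sets by $F^2$. Let $W_{j+1}=W_j\wr\Alt(k_j)$, with districts indexed by $F$. For each polynomial $\varphi$ over $F$ of degree less than $\sqrt{k_j}$, form the set whose restriction to district $u$ is $x_{(u,\varphi(u))}$. This gives $k_j^{\sqrt{k_j}}=k_{j+1}^2$ sets.

Two distinct polynomials use fewer than $\sqrt{k_j}$ common indices. So, however the districts are matched, the indices differ in all but a $1/\sqrt{k_j}$ fraction of the matched pairs. When a set, or its complement, is compared with an image of itself, the exceptional case occurs in no district. We may therefore take $c_{j+1}=c_j(1-1/\sqrt{k_j})$. It follows that $c_j\ge\frac14(1-\sum_{i\ge1}4^{-i})=\frac16$ for all $j$.

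Finally, let $x_1,\dots,x_m$ be the $m=k_{d-1}^2$ sets for $W_{d-1}$, and let $W=W_{d-1}\wr\Alt(m)$. Take the obstruction of Lemma~\ref{lem:small} for the trivial group on $[m]$. Map $z\subseteq[m]$ to the set $z^*$ whose restriction to district $i$ is $x_i$ if $i\in z$, and $\bar x_i$ otherwise. This preserves (O2).

Let $z_1,z_2$ be in the support and let $w\in W$. For each $i\in z_1\cap z_2$, the restriction of $wz_2^*$ to district $i$ is a $W_{d-1}$-image either of $x_i$, or of $x_j$ or $\bar x_j$ with $j\ne i$. So $z_1^*\cap wz_2^*$ contains at least a sixth of that district. There are at least $m/8$ such districts. Hence $W$ has an $(\lfloor m/1000\rfloor,1/48)$-obstruction. Since $m\ge\tow(d)^4$, Lemma~\ref{lem:rule} completes the proof.
\end{proof}

\subsection{A lower bound for every transitive group}

One expects that $M$ essentially different elections force some rule to use $\Omega(\log M)$ samples. Counting possible answers does not prove this, because the choice of voters may depend on the rule. Theorem~\ref{thm:transitive} limits the number of essentially different choices.

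\begin{theorem}\label{thm:entropy}
Let $G$ be transitive and let $0<\eps\le1/100$. Suppose that $x_1,\dots,x_M\subseteq V$ satisfy $\Delta_G(x_i,x_j)\ge2\eps$ for all $i\ne j$. Then for some $G$-invariant two-candidate rule, not necessarily admissible, $(\eps,1/3)$-\WP{} needs $\Omega(\log M)$ samples. The implied constant is absolute.
\end{theorem}
\begin{proof}
Suppose that $q$ samples suffice for every such rule. Majority rule shows that $q\ge1$. By Theorem~\ref{thm:transitive}, $G$ contains a hierarchy with $d=2^{O(q)}$ tiers and width $b=2^{2^{O(q)}}$.

A voter is specified by choosing a factor and a district at each tier. Given $q$ voters, we can apply even permutations of districts, from the top tier downwards, until all their district numbers are at most $q+1$. So $G$ has at most $(b(q+1))^{dq}$ orbits on $V^q$.

For $\tau\in V^q$ and $a\in\{0,1\}^q$, let $\phi_{\tau,a}(x)$ be the probability that $gx$ has the votes $a$ on $\tau$, for a uniform $g\in G$. This function depends on $\tau$ only through its orbit. Hence the number $\Phi$ of such functions satisfies $\log\Phi\le2^{O(q)}$.

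For $s\in\{-1,1\}^M$, put $f_s(z)=1$ if $\Delta_G(z,x_i)<\eps$ for some $i$ with $s_i=1$, and $f_s(z)=-1$ otherwise. This rule is invariant, and each $gx_i$ has outcome $s_i$ and margin at least $\eps N$.

Run a predictor for $f_s$, with outputs $\pm1$, on $gx_i$ for a uniform $g$. Its expected output, multiplied by $s_i$ and summed over $i$, is at least $M/3$. The same holds for one of its decision trees, which we pad to depth $q$. One of the $2^q$ leaves of this tree then gives a pair $(\tau,a)$ with
\[
\Big|\sum_{i=1}^Ms_i\,\phi_{\tau,a}(x_i)\Big|\ge\frac{M}{3\cdot2^q}.
\]

For a fixed function and a uniform $s$, Theorem~\ref{thm:conc}(2) bounds the probability of this inequality by $2\exp(-M/(18\cdot4^q))$. Every $s$ satisfies it for some function. Therefore $M\le18\cdot4^q\ln(2\Phi)\le2^{O(q)}$.
\end{proof}

\section{Estimating Margin of Victory}

The same groups govern margin estimation and property testing. A \emph{property} is a set of profiles. An \emph{$\eps$-tester} accepts each member of the property, and rejects each profile at Hamming distance at least $\eps N$ from it, in both cases with probability at least $2/3$.

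\begin{theorem}\label{thm:mov}
The following are equivalent for a family $\mathcal G$ of finite permutation groups. In (2) and (3), the bound may depend on $\eps$ and $\sigma$, but not on the member of $\mathcal G$, the rule or the property.
\begin{enumerate}
\item $\mathcal G$ is predictable.
\item For all $\eps$ and $\sigma$, the margin of victory of every invariant rule can be estimated within $\eps N$, with probability at least $2/3$, from a bounded number of samples.
\item For all $\eps$ and $\sigma$, every invariant property has an $\eps$-tester that uses a bounded number of samples.
\end{enumerate}
When these conditions hold, the algorithms can be taken to be non-adaptive.
\end{theorem}
\begin{proof}
Assume (1). By Theorems~\ref{thm:general} and~\ref{thm:upper}, boundedly many non-adaptive samples give a profile $\hat x$ with $\Delta_G(x,\hat x)<\eps/2$, with probability at least $3/4$.

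If two profiles differ in $h$ votes, their margins differ by at most $h$. Indeed, this follows from the triangle inequality if their outcomes agree, and otherwise both margins are at most $h$. The distance to a nonempty invariant property also changes by at most $h$. Both quantities are $G$-invariant, so evaluating them at $\hat x$ gives an error of less than $\eps N/2$. The empty property is trivial to test. This proves (2) and (3).

Conversely, we verify condition (2) of Theorem~\ref{thm:general}. Let $f$ be admissible and invariant, and let $\MOV_f(x)\ge\eps N$. We may assume that $N>4/\eps$, since otherwise we can read all votes. A tie has margin $1$, so $f(x)\ne0$.

Under (3), an $\eps$-tester for $f^{-1}(1)$ determines $f(x)$.

Under (2), define an invariant rule $f'$ with three outcomes. It returns A if $f(z)=1$, and the parity of $|z|$ otherwise. Then $\MOV_{f'}(x)\ge\eps N$ if $f(x)=1$, and $\MOV_{f'}(x)=1$ if $f(x)=-1$. An estimate within $\eps N/4$ distinguishes these cases.
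\end{proof}

\section{Conclusion and Future Work}

We have characterized the symmetries of an electorate under which every rule can be predicted from a bounded poll, for each fixed relative margin and number of ballots. Outside an arbitrarily small fraction of the voters, they are those that contain a district hierarchy with boundedly many tiers and bounded width. Whenever symmetry alone makes prediction possible, non-adaptive multi-stage sampling achieves it.

Our bounds are not tight for each individual group. It would be interesting to know whether the lower bound of Theorem~\ref{thm:entropy} is always tight up to a polynomial, once $\eps$ is rescaled by a constant. We also do not know how to characterize the individual rules that can be predicted from boundedly many adaptive samples.

\end{document}
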